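# The Statistical Dimension of Nonparametric Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a causal graph helps in learning the joint distribution of $n$ measurements in $[0,1]$ when its latent variables and mechanisms are unrestricted. The relevant object is the undirected dependency graph that underlies measurement dependence inducing latent (MeDIL) causal models. Suppose this graph is fixed and connected, with maximum degree $\Delta<n-1$. We show that the causal model has Wasserstein metric entropy of order $\varepsilon^{-(\Delta+1)}\log(1/\varepsilon)$ and, if $\Delta\ge4$, minimax risk of order $(\log N/N)^{1/(\Delta+1)}$ from $N$ samples. These orders hold for any number of latents and require neither smoothness nor a density. For $\Delta=3$ the rate holds up to a logarithm. For $\Delta=2$ it fails: four and five measurements give the exponents $3/10$ and $2/7$. Our estimator does not need to know the graph, but it is not computationally efficient. In contrast, the conditional independencies of a connected MeDIL model allow only the unstructured rate $N^{-1/n}$.

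## 1 INTRODUCTION

Latent causal models are meant to make many measurements easier to understand by tracing them to underlying causes. One would also expect them to make the measurements easier to learn. An arbitrary distribution of $n\ge3$ bounded variables can be estimated from $N$ samples only at the Wasserstein rate $N^{-1/n}$, which is of no use for a questionnaire or an image. Guarantees that improve on this usually assume (i) a small number of latent variables, (ii) linear or smooth mechanisms, or (iii) a smooth density.

The MeDIL causal models (MCMs) of Markham and Grosse-Wentrup (2020) make none of these assumptions. Their mechanisms are arbitrary, and even a minimal MCM (minMCM) may have more latents than measurements. Those authors construct the causal graph from the *undirected dependency graph* (UDG) of the measurements. They then propose learning a functional causal model on it, as a causal and nonparametric counterpart of factor analysis. This raises a basic question: with the usual assumptions gone, does such a model reduce dimension at all, and if so, to what?

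We show that it does. If the UDG is connected and has maximum degree $\Delta\ge3$, the dimension in the minimax rate is exactly $\Delta+1$. For $\Delta\ge4$ we determine the risk up to graph-dependent constants, including a logarithm that is present precisely when no measurement is adjacent to all the others. For metric entropy we obtain matching bounds for every connected UDG. These results also cover directed acyclic graphs (DAGs) in which measurements cause one another.

Section 2 defines the models and our two measures of complexity. Section 3 shows that every rounded causal model is close to a short mixture of lookup tables, constructs a matching packing, and determines the entropy. Section 4 gives the estimator and its rates, leaving the exponent open only for paths and cycles on six or more measurements. Section 5 applies the method to independence models and to density estimation, and Section 6 discusses what remains.

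### 1.1 RELATED WORK

The unstructured rate goes back to Dudley (1969); see Weed and Bach (2019) and Singh and Póczos (2018). The closest work on structured rates is that of Bartl and Eckstein (2025). For fully observed DAGs, they obtain Wasserstein rates governed by parent sets under continuity conditions on the conditional distributions, and they show that without such conditions the graph may not help. Vandermeulen et al. (2024) treat Markov random fields with Lipschitz densities. Schreuder et al. (2021) and Chakraborty and Dunson (2026) rely on a low-dimensional latent space. Our main results need no continuity and no bound on latent dimension.

For discrete measurements, Acharya et al. (2018) learn causal models whose confounded components have bounded size. A connected MCM is a single such component. Rosset et al. (2018) show that finite latents suffice, with a general bound of about $q^n$ states for $q$-valued measurements. Evans (2018) shows that a discrete latent variable model has the same dimension as its nested Markov model, which for an MCM is the marginal independence model of Drton and Richardson (2008). Counting parameters therefore cannot reveal the gain proved here.

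UDGs of DAGs are studied by Markham et al. (2022). Markham et al. (2023) fit autoencoders constrained by a minMCM, and Kim and Zhou (2026) identify nonlinear factor structure by clique search. Our target is the measurement distribution, which is well defined even when the latents are not identifiable.

Several ideas in our proofs are borrowed. Copying latents is the basis of the inflation technique (Wolfe et al., 2019), and our variance calculation follows that for U-statistics (Hoeffding, 1948). Averaging independent approximations is Maurey's method (Pisier, 1981). Hiding information in low-order digits follows Shah and Peters (2020), and the packing uses the standard Fourier calculation for point–line incidences. The key step that we add is to index the copies of each latent by the measurements it affects.

## 2 NONPARAMETRIC MEDIL CAUSAL MODELS

We first specify the distributions that a graph can generate.

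**Definition 1** (Causal Model). A *causal graph* $\mathcal G$ is a finite DAG whose vertices are divided into measurements $1,\dots,n$ and latents. A *functional causal model* (FCM) on $\mathcal G$ makes each vertex a measurable function of its parents and its own noise, the noises being mutually independent. The measurements $M_1,\dots,M_n$ take values in $[0,1]$. Latents and noises take values in arbitrary measurable spaces.

We write $\mathcal P(\mathcal G)$ for the set of resulting laws of $\mathbf M=(M_1,\dots,M_n)$. The graph is an *MCM* if each measurement has a parent but no child, and each latent has a child.

**Definition 2** (Undirected Dependency Graph). Count each vertex as its own ancestor. The UDG $D$ of $\mathcal G$ joins two measurements when they have a common ancestor. We write $\Delta$ for its maximum degree and put
$$d=\Delta+1.$$

Different components of $D$ have disjoint ancestors and can be learned separately, so our theorems take $D$ to be connected. We do not assume faithfulness.

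**Example 3** (Pixels). Arrange 100 measurements in a $10\times10$ grid, and give each adjacent pair a latent cause. The UDG is the grid. It has no triangles, so this model, with 180 latents, is a minMCM. Here $d=5$.

**Definition 4** (Entropy and Risk). For laws $P,Q$ on $[0,1]^n$, let $W(P,Q)$ be the infimum of $\mathbb E\|X-Y\|_\infty$ over couplings of $X\sim P$ and $Y\sim Q$. The *metric entropy* $\mathcal H(\mathcal P,\varepsilon)$ of a class $\mathcal P$ is the logarithm of the least number of closed $W$-balls of radius $\varepsilon$ that cover it. Its *minimax risk* is
$$R_N(\mathcal P)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,W(\hat P,P),$$
where $\hat P$ ranges over possibly randomized estimators based on $N$ independent samples from $P$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the graph, and refer to large $N$ or small $\varepsilon$. The letter $C$ denotes absolute constants.

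Our upper bounds use the causal graph only through the following familiar reduction (compare Evans, 2016).

**Proposition 5.** *Every $P\in\mathcal P(\mathcal G)$ is the law of*
$$M_v=F_v(\lambda_S:S\ni v),\qquad v=1,\dots,n,\tag{1}$$
*for some measurable functions $F_v$ and independent variables $\lambda_S$ indexed by the nonempty cliques $S$ of $D$.*

*Proof.* By substitution, each measurement is a function of the noises at its ancestors. The measured descendants of any vertex form a clique. Let $\lambda_S$ collect the noises of all vertices whose set of measured descendants is $S$. ∎

Put $[q]=\{0,\dots,q-1\}$. For $q=2^j$, divide $[0,1]$ into $q$ equal intervals, and let $P_j$ be the law on $[q]^n$ of the interval labels under $P$. Write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. We use three standard facts.

**(F1) Multiscale bound** (see Weed and Bach, 2019). For every $J\ge1$,
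$$W(P,Q)\le2^{-J}+\sum_{j=1}^J2^{1-j}\,\mathrm{TV}(P_j,Q_j).$$
Indeed, matching mass within cells, finest level first, gives a coupling that separates the two points at level $j$ with probability $\mathrm{TV}(P_j,Q_j)$. Points first separated at level $j$ are within $2^{1-j}$ of each other.

**(F2) Selection** (Yatracos, 1985; Devroye and Lugosi, 2001). Given a finite set $\mathcal N$ of laws and $N$ samples from $P$, one can select $\hat Q\in\mathcal N$ with
$$\mathbb E\,\mathrm{TV}(\hat Q,P)\le3\min_{Q\in\mathcal N}\mathrm{TV}(Q,P)+C\sqrt{\log(2|\mathcal N|)/N}.$$

**(F3) Fano's inequality** (see Yu, 1997). Let the laws in a finite family $\mathcal F$ be at pairwise distance at least $\alpha$ in some metric. Suppose that for some law $U$, all of them satisfy $\mathrm{KL}(P\|U)\le\kappa$. If $N\kappa+\log2\le\frac12\log|\mathcal F|$, then the minimax risk over $\mathcal F$ in that metric is at least $\alpha/4$.

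## 3 MEDIL CAUSAL MODELS AS MIXTURES OF ARRAYS

A general law on $[q]^n$ has $q^n-1$ parameters. The following laws have much shorter descriptions.

**Definition 6** (Array Law). Let $q\ge2$ and $m=nq$, and let $\omega$ be uniform on $[m]^n$. An *array law of order $a$* is the law of a vector $(X_1(\omega),\dots,X_n(\omega))\in[q]^n$ in which each $X_v$ depends on at most $a$ coordinates of $\omega$. Let $\mathcal N(q,a,K)$ be the set of averages of $K$ such laws, with repetition allowed.

An array law is specified by giving, for each $v$, a list of $a$ coordinates and a table with $m^a$ entries. Since $a\log n\le m^a\log q$,
$$\log|\mathcal N(q,a,K)|\le K H_a(q),\qquad H_a(q):=2n(nq)^a\log q.\tag{2}$$

All of our upper bounds rest on the next observation.

**Proposition 7.** *Let $P\in\mathcal P(\mathcal G)$, $q=2^j$ and $j,K\ge1$. Some $Q\in\mathcal N(q,d,K)$ satisfies $\mathrm{TV}(Q,P_j)\le K^{-1/2}$.*

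*Proof.* Write $p=P_j$, and take the representation (1) with each $F_v$ rounded to $[q]$. For every clique $S$ and every $\alpha\in[m]^S$, draw an independent copy $\lambda_S^\alpha$ of $\lambda_S$. Define
$$X_v(\omega)=F_v\big(\lambda_S^{\omega_S}:S\ni v\big),\qquad \tilde Q=m^{-n}\sum_{\omega\in[m]^n}\delta_{X(\omega)}.$$
A clique containing $v$ consists of $v$ and some of its neighbors. Hence every realization of $\tilde Q$ is an array law of order $d$. Each $X(\omega)$ has law $p$, so $\mathbb E\tilde Q=p$.

Fix $\omega,\omega'$ and let $A=\{v:\omega_v=\omega'_v\}$. The vectors $X(\omega)$ and $X(\omega')$ use the same copy of $\lambda_S$ exactly when $S\subseteq A$. Given the tuple $\Lambda$ of these shared copies, they are independent with a common law $p(\cdot\mid\Lambda)$.

No measurement outside $A$ uses a shared copy, so these measurements are jointly independent of $\Lambda$. Therefore $p(x\mid\Lambda)\le p(x_{A^c})$, and
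$$\Pr[X(\omega)=X(\omega')=x]=\mathbb E\big[p(x\mid\Lambda)^2\big]\le p(x)\,p(x_{A^c}).$$
Dividing by $p(x)$ and summing over the support of $p$ gives at most $q^{|A|}$.

For independent uniform $\omega,\omega'$, each vertex lies in $A$ independently with probability $1/m$. Thus
$$\mathbb E\sum_{x:\,p(x)>0}\frac{(\tilde Q(x)-p(x))^2}{p(x)}\le\Big(1+\frac{q-1}{m}\Big)^n-1\le e-1.$$

Now average $K$ independent copies of $\tilde Q$. Since $\tilde Q$ is unbiased, this divides the left side by $K$. The average is almost surely supported within the support of $p$, so some realization $Q$ has $\chi^2(Q\|p)\le2/K$. Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

It may seem wasteful to spend $\log q$ on every table entry, but this cost can be necessary. We let a neighbor of $v$ share a latent line with $v$ and report only one point on that line. The distribution then depends on a large table stored at $v$, while a single sample says little about which entry was used.

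Call a law on $[q]^n$ *edge-generated* if there are independent finite-valued variables on the vertices and edges of $D$ such that coordinate $v$ is a function of those on $v$ and its incident edges. We regard it as a law on $[0,1]^n$ by sending label $i$ to $i/q$. For two such laws,
$$W\ge\mathrm{TV}/q.\tag{3}$$

**Proposition 8.** *Suppose that a vertex $v$ of degree $\Delta$ has at least $k\in\{0,1,2\}$ vertices at distance two in $D$. Let $q\ge512$ be a power of two, and let $r\in\{2,q\}$ satisfy $r\le2q^k$. Put*
$$\ell=q^{d+k}/r,\qquad\sigma=\sqrt{r/q^k}.$$
*There are at least $r^{\ell/4}$ edge-generated laws on $[q]^n$ with pairwise total variation distance at least $\sigma/2304$, all of which have relative entropy at most $5\sigma^2$ with respect to a common law.*

*Proof.* **Construction.** Identify $[q]$ with the field $\mathbb F$ of order $q$. Choose distinct vertices $w_1,\dots,w_k$ at distance two from $v$, and let $\pi(i)$ be a common neighbor of $v$ and $w_i$. Draw independent uniform variables
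$$s\in[q/r],\qquad b,t\in\mathbb F^k,\qquad c\in\mathbb F^{\Delta},$$
where $c$ is indexed by the neighbors of $v$. Place $s$ on $v$ and $t_i$ on the edge $\pi(i)w_i$. On the edge $vu$, place $c_u$ and all $b_i$ with $\pi(i)=u$.

The tuple $z=(s,b,c)$ has $\ell$ possible values. A *table* $T$ maps these values to $[r]$. Given $T$, let

- each $w_i$ output $t_i$;
- each neighbor $u$ of $v$ output $y_u=c_u+\sum_{i:\pi(i)=u}b_it_i$;
- $v$ output $(s,T(z))$, read as an element of $[q]$;
- all other measurements output $0$.

The resulting law $P_T$ is edge-generated. We view it as the law of $(s,t,y,x)$, where $x=T(z)$, and let $U$ be the uniform law on such tuples. All norms below use uniform probability measures.

Put $h_T(z,x)=r\mathbf 1\{T(z)=x\}-1$. The tuple $(s,t,y)$ is uniform and independent of $b$. So $P_T$ has density $1+\mathsf Ah_T$ with respect to $U$, where
$$(\mathsf Ah)(s,t,y,x)=q^{-k}\sum_b h\big(s,b,c(b,t,y),x\big)$$
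and $c(b,t,y)_u=y_u-\sum_{i:\pi(i)=u}b_it_i$.

**A lower bound for $\mathsf A$.** Fix a nontrivial additive character $\psi$ of $\mathbb F$, and expand $h=\sum_{\xi\in\mathbb F^\Delta}\hat h(s,b,\xi,x)\psi(\xi\cdot c)$. Then
$$\mathsf Ah=\sum_\xi\psi(\xi\cdot y)\,q^{-k}\sum_b\hat h(s,b,\xi,x)\,\psi\Big(-\sum_i\xi_{\pi(i)}b_it_i\Big).$$
Let $\Pi$ be the projection onto those frequencies with $\xi_{\pi(i)}=0$ for some $i$. They form at most a fraction $k/q$ of all frequencies. For every other $\xi$, distinct values of $b$ give distinct characters of $t$. Parseval's identity, first in $y$ and then in $t$, yields
$$\|\mathsf Ah\|_2\ge q^{-k/2}\|h-\Pi h\|_2.\tag{4}$$

**Good tables.** Choose $T$ uniformly at random. For fixed $x$, the variables $h_T(z,x)$ are independent and centered, with variance at most $r$ and fourth moment at most $r^3$. Each value of $\mathsf Ah_T$ averages $q^k$ of them. Consequently
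$$\mathbb E\|\Pi h_T\|_2^2\le\frac{rk}{q}\le\frac r{256},\qquad\mathbb E\|\mathsf Ah_T\|_4^4\le\sigma^6+3\sigma^4\le5\sigma^4.$$
Call $T$ *good* if $\|\Pi h_T\|_2\le\sqrt r/8$ and $\|\mathsf Ah_T\|_4^4\le20\sigma^4$. By Markov's inequality, each condition fails with probability at most $1/4$.

When $r=2$ we also require, for use in Section 5.2, that
$$\|\mathsf Ah_T\|_\infty\le\sigma\sqrt{\log(8\ell)}.\tag{5}$$
In this case each value of $\mathsf Ah_T$ is an average of independent signs, and changing $x$ only negates it. Hoeffding's inequality and a union bound over the $\ell$ values of $(s,t,y)$ show that (5) fails with probability at most $1/4$.

So at least a quarter of all tables are good. Every good table satisfies
$$\mathrm{KL}(P_T\|U)\le\|\mathsf Ah_T\|_2^2\le\|\mathsf Ah_T\|_4^2\le5\sigma^2.$$

**Packing.** At most $2^{0.55\ell}r^{\ell/8}\le r^{0.675\ell}$ tables differ from a given table in fewer than $\ell/8$ entries. Since $\ell\ge256$, greedy selection gives at least $r^{0.325\ell}/4\ge r^{\ell/4}$ good tables, any two of which differ in at least $\ell/8$ entries.

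For two of them, $\|h_T-h_{T'}\|_2^2\ge2r/8$. Put $g=\mathsf A(h_T-h_{T'})$. By (4) and goodness,
$$\|g\|_2\ge q^{-k/2}\Big(\frac{\sqrt r}2-\frac{\sqrt r}4\Big)=\frac\sigma4,\qquad\|g\|_4^2\le18\sigma^2.$$
Hölder's inequality now gives
$$2\,\mathrm{TV}(P_T,P_{T'})=\|g\|_1\ge\frac{\|g\|_2^3}{\|g\|_4^2}\ge\frac\sigma{1152}.\qquad∎$$

An MCM produces edge-generated laws exactly, because its latents can pass each edge variable down from a common ancestor. In a general DAG the variable may have to pass through a measurement, where the statistician could read it. Encryption removes this difficulty.

**Proposition 9.** *Any finite family $\mathcal F$ of edge-generated laws on $[q]^n$ lies in the $W$-closure of $\mathcal P(\mathcal G)$, and $R_N(\mathcal P(\mathcal G))\ge R_N(\mathcal F)$.*

*Proof.* Draw each edge variable as part of the noise at a common ancestor of its endpoints, and each vertex variable at its own vertex. Let the *message* $\mu_w$ of a vertex $w$ list the edge variables drawn at its ancestors. It can be computed from the parents' messages and the noise at $w$. Encode all messages in one finite cyclic group, and let each latent take its message as its value.

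A measurement $v$ can compute its intended output $x_v\in\{0,1/q,\dots,1-1/q\}$ from $\mu_v$ and its noise. Fix $0<\eta<1/q$, an integer $B$, and a *key* $\kappa_v$ mapping $[B]$ to the group. Let $v$ draw a uniform index $I_v\in[B]$ and output
$$x_v+\eta\cdot\mathrm{code}\big(I_v,\ \mu_v+\kappa_v(I_v)\big),$$
where $\mathrm{code}$ is a fixed injection into $[0,1)$. The keys are part of the mechanisms, so the children of $v$ can recover $\mu_v$. For each $P\in\mathcal F$ and each choice of keys, this gives a law in $\mathcal P(\mathcal G)$ within distance $\eta$ of $P$. The first claim follows.

Now choose the keys uniformly and independently, and take $N$ samples. With probability at least $1-nN^2/B$, no measurement repeats an index. Given any such indices, the encrypted messages are uniform, mutually independent, and independent of the intended outputs. The data are therefore within total variation $nN^2/B$ of a sample from $P$ to which independent uniform codes have been added.

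Thus any estimator for $\mathcal P(\mathcal G)$ gives a randomized estimator for $\mathcal F$. Since $W\le1$, its worst-case risk is larger by at most $\eta+nN^2/B$. Let $\eta\to0$ and $B\to\infty$. ∎

We can now determine the size of a causal model.

**Theorem 10.** *For every causal graph with connected UDG,*
$$\mathcal H(\mathcal P(\mathcal G),\varepsilon)\asymp\begin{cases}\varepsilon^{-d}\log(1/\varepsilon),&d<n,\\ \varepsilon^{-d},&d=n.\end{cases}$$

*Proof.* For the upper bound, let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\eta_j=2^{-5(J-j)/4}$. At each level $j\le J$, take an $\eta_j$-net in total variation for the rounded laws, and assign each $P\in\mathcal P(\mathcal G)$ a nearest net point. By (F1), two laws with the same assignments at all levels are at distance at most
$$2^{-J}+\sum_{j\le J}2^{2-j}\eta_j\le C\varepsilon.$$
After rescaling $\varepsilon$, it therefore suffices to add the logarithms of the sizes of these nets.

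If $d<n$, connectedness forces $d\ge3$. Proposition 7 with $K=\lceil\eta_j^{-2}\rceil$ and (2) bound the sum by a constant times
$$\sum_{j\le J}j\,2^{jd}\,2^{5(J-j)/2}\lesssim J\,2^{Jd}.$$
If $d=n$, use the usual volumetric nets of the whole simplex. These give $\sum_{j\le J}2^{jn}\log(3/\eta_j)\lesssim2^{Jn}$.

For the lower bound, note that when $d<n$, a vertex of maximum degree has a vertex at distance two. Apply Proposition 8 with $(k,r)=(1,q)$ in that case, and with $(k,r)=(0,2)$ when $d=n$. The logarithm of the size of the family is at least a constant times $q^d\log q$ and $q^d$, respectively.

By (3), its members are more than $2\varepsilon$ apart for a suitable power of two $q\asymp1/\varepsilon$. By Proposition 9, any finite cover of $\mathcal P(\mathcal G)$ by closed $\varepsilon$-balls covers the family, and each ball contains at most one member. ∎

## 4 A LEARNING ALGORITHM AND ITS SAMPLE COMPLEXITY

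Proposition 7 suggests fitting a mixture of arrays at every resolution and then reconciling the fits. Algorithm 1 does this without being given the graph or its degree.

> **Algorithm 1:** learning the law of a nonparametric causal model
>
> **Input:** $N\ge2$ samples from $P$, and a class $\mathcal Q$ containing $P$ (by default, all laws on $[0,1]^n$)
>
> **Output:** a law $\hat P\in\mathcal Q$
>
> 1. Split the sample into two halves, and set $J=\lceil\log_2N\rceil$.
> 2. For $j=1,\dots,J$, round the data to $q=2^j$ labels and do the following.
>    - For each $a=1,\dots,n$, put $K=\lceil\sqrt{N/H_a(q)}\,\rceil$ and select a candidate from $\mathcal N(q,a,K)$, using (F2) on the first half.
>    - Add the empirical law of the first half as a further candidate.
>    - Select $\hat Q^{(j)}$ from these $n+1$ candidates, using (F2) on the second half.
> 3. Return a law $Q\in\mathcal Q$ that minimizes $\sum_{j\le J}2^{-j}\,\mathrm{TV}(Q_j,\hat Q^{(j)})$ to within $1/N$.

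If $\mathcal G$ is known, taking $\mathcal Q=\mathcal P(\mathcal G)$ makes the output the law of an FCM on $\mathcal G$. The algorithm uses only the rounded sample, which has finitely many possible values, so its choices raise no measurability issue.

**Proposition 11.** *For every $P\in\mathcal P(\mathcal G)$, Algorithm 1 satisfies $\mathbb E\,\mathrm{TV}(\hat Q^{(j)},P_j)\le Ce_j$, where*
$$e_j=\min\Big\{1,\ \big(H_d(2^j)/N\big)^{1/4},\ \big(2^{jn}/N\big)^{1/2}\Big\}.$$
*Moreover,*
$$\mathbb E\,W(\hat P,P)\le\frac3N+C\sum_{j\le J}2^{-j}e_j.\tag{6}$$

*Proof.* Write $H=H_d(2^j)$. If $H\le N$, then Proposition 7, (2) and (F2) show that the candidate with $a=d$ has expected error at most
$$3K^{-1/2}+C\sqrt{KH/N}\le C(H/N)^{1/4}.$$
If $H>N$, the final bound is trivial. The empirical candidate has expected error at most $C\sqrt{2^{jn}/N}$, by Cauchy–Schwarz.

The second selection multiplies the best error by three and adds $C\sqrt{\log(2n+2)/N}$. When $e_j<1$, this term is at most $Ce_j$, because $\log(2n+2)\le\min\{H,2^{jn}\}$. When $e_j=1$, there is nothing to prove.

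Since $P$ is feasible in Step 3, the triangle inequality gives
$$\sum_{j\le J}2^{-j}\,\mathrm{TV}(\hat P_j,P_j)\le\frac1N+2\sum_{j\le J}2^{-j}\,\mathrm{TV}(\hat Q^{(j)},P_j).$$
Now (6) follows from (F1). ∎

This brings us to the main result.

**Theorem 12.** *Let $\mathcal G$ be a causal graph with $n\ge3$ measurements whose UDG is connected and has maximum degree $\Delta$. Write $R_N=R_N(\mathcal P(\mathcal G))$.*

1. *If $4\le\Delta<n-1$, then*
$$R_N\asymp\Big(\frac{\log N}{N}\Big)^{1/(\Delta+1)}.$$
2. *If $\Delta=n-1$, then $R_N\asymp N^{-1/n}$.*
3. *If $3=\Delta<n-1$, then $(\log N/N)^{1/4}\lesssim R_N\lesssim(\log N/N)^{1/4}\log N$.*
4. *If $2=\Delta<n-1$, then $R_N\lesssim N^{-(n-1)/(4n-6)}(\log N)^{1/4}$. Also $R_N\gtrsim N^{-3/10}$ for $n=4$, and $R_N\gtrsim N^{-2/7}$ for $n\ge5$. The exponents match for $n=4$ and $n=5$.*

*Algorithm 1 attains all the upper bounds. In case 1, its risk is at most $Cn\big(n\log(2N)/N\big)^{1/(\Delta+1)}$ for every $N\ge2$.*

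*Proof.* **Upper bounds.** Put $\rho=n\big(2n\log(2N)/N\big)^{1/d}$, so that $\rho\ge1/N$. Since $2^J\le2N$, we have $e_j\le\min\{1,(2^j\rho)^{d/4}\}$.

In case 1 we have $d\ge5$, and the sum in (6) is at most
$$\rho\sum_{j:\,2^j\rho\le1}(2^j\rho)^{1/4}+\rho\sum_{j:\,2^j\rho>1}(2^j\rho)^{-1}\le C\rho.$$

In case 2, the term with $q=2^j$ is at most $\min\{q^{-1},q^{n/2-1}N^{-1/2}\}$. These bounds decrease geometrically on both sides of $q=N^{1/n}$, so their sum is of order $N^{-1/n}$.

In case 3 we have $d=4$, and each of the $J$ terms is at most $\rho$.

In case 4, the term with $q=2^j$ is at most a constant times
$$\min\big\{q^{-1/4}(\log N/N)^{1/4},\ q^{n/2-1}N^{-1/2}\big\}.$$
These bounds decrease geometrically on both sides of $q=(N\log N)^{1/(2n-3)}$. Their sum is therefore at most a constant times $N^{-1/2}(N\log N)^{(n-2)/(4n-6)}$, which implies the stated bound.

**Lower bounds.** The family in Proposition 8 satisfies the condition of (F3) whenever
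$$N\le\frac{\ell\log r}{80\sigma^2}.\tag{7}$$
By (3) and Proposition 9, we then have $R_N\gtrsim\sigma/q$. Take the smallest power of two $q\ge512$ that satisfies (7), with the following parameters.

| Case | $(k,r)$ | Order of $q$ | Order of $\sigma/q$ |
|---|---|---|---|
| 1 and 3 | $(1,q)$ | $(N/\log N)^{1/d}$ | $(\log N/N)^{1/d}$ |
| 2 | $(0,2)$ | $N^{1/n}$ | $N^{-1/n}$ |
| 4, with $n=4$ | $(1,2)$ | $N^{1/5}$ | $N^{-3/10}$ |
| 4, with $n\ge5$ | $(2,2)$ | $N^{1/7}$ | $N^{-2/7}$ |

The choice $k=1$ is available because $D$ is connected and $\Delta<n-1$. In the last row, $D$ is a path or cycle on at least five vertices, so some vertex of degree two has two vertices at distance two. ∎

For Example 3, the exponent improves from $1/100$ to $1/5$. This is a statement about samples only: Algorithm 1 searches sets of exponential size.

## 5 APPLICATIONS

We give two further consequences. The first locates the source of the improvement, and the second concerns smooth densities.

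### 5.1 LEARNING FROM INDEPENDENCIES ALONE

Constraint-based methods use a causal graph through its conditional independencies. For connected MCMs, these account for none of the gain in Theorem 12.

**Proposition 13.** *Let $\mathcal G$ be an MCM with $n\ge3$ measurements and connected UDG. Let $\mathcal I(\mathcal G)$ be the set of laws on $[0,1]^n$ that satisfy every conditional independence among measurements implied by d-separation in $\mathcal G$. Then $R_N(\mathcal I(\mathcal G))\asymp N^{-1/n}$.*

*Proof.* The upper bound is the unstructured rate.

For the lower bound, suppose that $A,B,S$ partition the measurements, with $A$ and $B$ nonempty. A shortest path from $A$ to $B$ in $D$ has its interior in $S$. Replace each of its edges by a route through a common latent ancestor. This gives a walk whose colliders lie in $S$ and whose other interior vertices are latent, so $A$ and $B$ are d-connected given $S$.

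Every d-separation among measurements therefore omits at least one measurement. It follows that $\mathcal I(\mathcal G)$ contains all laws under which every $n-1$ measurements are mutually independent.

Take the family of Proposition 8 for a star on $n$ vertices, with $(k,r)=(0,2)$. A sample consists of $n$ independent uniform labels $a_1,\dots,a_n$, namely $s$ and the $y_u$, together with one bit $x$. Draw bits $\beta_1,\dots,\beta_n$ uniformly subject to having parity $x$, and output $M_u=(2a_u+\beta_u)/(2q)$.

Any $n-1$ of these outputs are independent. The transformation does not depend on the table and can be undone, so it preserves total variation and relative entropy. The outputs lie on a grid of spacing $1/(2q)$. Applying (F3) with $q\asymp N^{1/n}$ gives the lower bound. ∎

### 5.2 LEARNING LIPSCHITZ DENSITIES

Lipschitz densities in dimension $a$ have minimax total variation rate $N^{-1/(a+2)}$. One might expect an MCM to behave as though $a=\Delta+1$. Under a simple graphical condition, the correct value is instead $\Delta+3$.

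**Proposition 14.** *Let $\mathcal G$ be an MCM whose UDG has a vertex of maximum degree $\Delta$ with at least two vertices at distance two. Let $R'_N$ be the minimax total variation risk over the laws in $\mathcal P(\mathcal G)$ that have a density which is 1-Lipschitz for $\|\cdot\|_\infty$. Then*
$$N^{-1/(\Delta+5)}(\log N)^{-1/2}\lesssim R'_N\lesssim(\log N/N)^{1/(\Delta+5)}.$$
*The upper bound holds for every causal graph.*

*Proof.* Spread the mass of $\hat Q^{(j)}$ uniformly within each cell. With $q=2^j$, Proposition 11 and the Lipschitz condition bound the expected error by a constant times $q^{-1}+(q^d\log q/N)^{1/4}$. Taking $q\asymp(N/\log N)^{1/(d+4)}$ gives the upper bound.

For the lower bound, use the tables of Proposition 8 with $k=r=2$. The edges used in that construction form a tree on $d+2$ vertices. Add an independent uniform sign to each tree edge, and let $\zeta_u$ be the product of the signs at $u$. At the vertex $v$, multiply this product by $\gamma h_T(z,1)$, where $0<\gamma\le1$.

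Give $v$ the label $s$, and give the other tree vertices their previous outputs as labels. At each tree vertex, divide $[0,1]$ into equal intervals indexed by the possible labels. The vertex outputs a point of its interval whose relative position $\theta_u\in[0,1]$ has density $1+\zeta_u\sin(2\pi\theta_u)$. All other measurements are independent and uniform. Since $\mathcal G$ is an MCM, this law belongs to $\mathcal P(\mathcal G)$.

Expand the product of these densities and average over the signs. A term survives only if it includes both endpoints or neither endpoint of every tree edge. Only the empty and the full terms do so. The joint density is thus
$$1+\gamma\,(\mathsf Ah_T)(s,t,y,1)\prod_u\sin(2\pi\theta_u),$$
where $u$ ranges over the tree.

The perturbation vanishes on cell boundaries. By (5) and $\sigma=\sqrt2/q$, its Lipschitz constant is at most $2\pi(d+2)\gamma\sqrt{2\log(8\ell)}$. This is at most one for a suitable $\gamma\asymp(\log q)^{-1/2}$.

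Pairwise total variation distances equal those in Proposition 8 multiplied by $\gamma(2/\pi)^{d+2}$. Relative entropies with respect to the uniform law are at most $\gamma^2\|\mathsf Ah_T\|_2^2\le5\sigma^2$. Condition (7) holds with $q\asymp N^{1/(d+4)}$, and (F3) gives $R'_N\gtrsim\gamma/q$. ∎

## 6 DISCUSSION

We close with the implications for causal factor analysis and the questions that our proofs leave open.

### 6.1 CONSEQUENCES FOR CAUSAL FACTOR ANALYSIS

In classical factor analysis, complexity is measured by the number of factors. Theorem 10 shows that this number does not determine the complexity of a nonparametric causal model. All causal graphs with the same connected UDG have entropy of the same order. In particular, the order is the same for a vertex-minimal minMCM, an edge-minimal minMCM, and the MCM with one latent for every clique.

By Proposition 5, the last of these can generate every law that arises from any causal graph with that UDG. When $\Delta\ge4$, fitting it therefore avoids the choice of a clique cover and costs only a graph-dependent constant in minimax risk. Our guarantees concern the measurement distribution, and they do not imply that the fitted latents are the true ones.

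### 6.2 REMAINING CASES AND FURTHER QUESTIONS

Theorem 12 leaves logarithmic gaps in cases 3 and 4. For paths and cycles on $n\ge6$ measurements it also leaves a polynomial gap, placing the exponent between $(n-1)/(4n-6)$ and $2/7$. The difficulty is that for $\Delta=2$ the bound (6) is dominated by intermediate resolutions, at which more distant measurements can matter.

The main practical question is computational. We do not know whether the optimal rates can be attained in time polynomial in $N$, even for a fixed graph.
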